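\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Short Proofs for Online Speed Scaling with Power Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online preemptive scheduling on one machine with power $s^{\alpha}+g$ at speed $s$ (where $\alpha>1$ and $g\geq 0$), a sleep state and a wake-up cost. First, we give a short proof of Nguyen's theorem that \textsc{Sleep-aware Optimal Available} is $\max\{4,\alpha^{\alpha}\}$-competitive for minimizing energy under deadlines. The proof compares amounts of work on the intervals where the speed exceeds a threshold, and then integrates over the threshold. It uses no dual program, no potential function and no induction over arrivals.

Second, we prove a competitive ratio of $6+12\alpha/\ln\alpha$ for energy plus weighted flow-time, which is below the ratio $\max\{64,32\alpha/\ln\alpha\}$ stated by Nguyen. This second bound is for a different algorithm. A change is necessary, because the algorithm in Nguyen's arXiv paper has unbounded ratio.
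\end{abstract}

\section{Introduction}

An online scheduler learns of each job only when the job is released. It is \emph{$c$-competitive} if on every instance it pays at most $c$ times the cost of the best offline schedule. When the cost includes energy, the scheduler can save by running slowly or by putting the machine to sleep. The two options conflict, since slow work keeps the machine awake.

Algorithms that use both options have been analyzed with potential functions \cite{HanEtAl,LamEtAl} and with Lagrangian duality \cite{Nguyen14,Nguyen16}. In the deadline problem, the main labor of either method is to follow how the algorithm's plan changes when a job arrives. We show that it is enough to look at the finished schedule.

\subsection{Approach and Contribution}

We treat the two main results of Nguyen \cite{Nguyen14} on speed scaling with power down, Theorems~3 and~4 of that paper. Its results on jobs with values concern another model and are not considered here. Throughout there is one machine, with power $s^{\alpha}+g$, $\alpha>1$, $g\geq 0$. All proofs are self-contained.

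\paragraph{Level sets of the speed.}
For the deadline problem, take a maximal interval on which the algorithm's speed is at least $\theta$, for some $\theta$ above the critical speed. Every job run in the interval is due by its end, and the jobs released before it could have been finished at speed $\theta$. So the work done above level $\theta$ is covered by jobs that every schedule must run inside the interval. Integrating over $\theta$ and using convexity once gives the factor $\alpha^{\alpha}$.

\paragraph{Results.}
\begin{enumerate}
\item For energy minimization with deadlines, \textsc{Sleep-aware Optimal Available} (SOA) is $\max\{4,\alpha^{\alpha}\}$-competitive (Theorem~\ref{thm:soa}). This is \cite[Theorem~3]{Nguyen14}. The proof gives a little more: the dynamic, static and wake-up energies of the optimum are charged $\alpha^{\alpha}$, $3$ and $4$ times, respectively.

\item For energy plus weighted flow-time, there is a $(6+12\alpha/\ln\alpha)$-competitive algorithm (Theorem~\ref{thm:flow}). Hence the ratio stated in \cite[Theorem~4]{Nguyen14} is attainable. We do not prove it for the algorithm given there, which is not competitive (Section~\ref{sec:example}).
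\end{enumerate}

\subsection{Related work}

Yao, Demers and Shenker \cite{YDS} introduced \textsc{Optimal Available} for machines without a sleep state. Bansal, Kimbrel and Pruhs \cite{BKP} proved its ratio $\alpha^{\alpha}$ with a potential function. Gupta, Krishnaswamy and Pruhs \cite{GKP} reached that ratio more simply, by a primal-dual analysis of greedy water-filling.

Irani, Shukla and Gupta \cite{ISG} added the sleep state. Han, Lam, Lee, To and Wong \cite{HanEtAl} defined SOA and proved the ratio $\max\{4,\alpha^{\alpha}+2\}$. Their analysis and its descendants \cite{CKM,KS} use potentials built on critical intervals, whose merges and splits must be tracked. Nguyen \cite{Nguyen14} removed the additive $2$ by fitting dual variables, defined from the marginal cost of each arrival, to a non-convex program.

Our proof replaces the potential and the dual variables by Lemma~\ref{lem:block}(ii) and its integration. We know of no earlier analysis of SOA or \textsc{Optimal Available} along these lines. The other ingredients are known. Lemma~\ref{lem:block}(i) is a form of a standard property of \textsc{Optimal Available}. Lemma~\ref{lem:idle} is the counting argument of \cite{ISG,HanEtAl}; see also \cite{CKM}. The convexity step appears in \cite{BKP,GKP}. Integrating an inequality between level sets is the classical route to the maximal inequalities of Hardy--Littlewood and Doob, and \cite{BKP} applies the Hardy--Littlewood inequality to another algorithm.

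For flow-time we combine three known ideas:
\begin{itemize}
\item the potential of Bansal, Chan and Pruhs \cite{BCP} for fractional weighted flow-time without sleep;
\item a weighted variant of the wake-up rule \textsc{IdleLonger} of Lam, Lee, Ting, To and Wong \cite{LamEtAl};
\item the passage from fractional to ordinary flow-time by a small speed-up \cite{BLMP,BPS}.
\end{itemize}
The combination is short because we shift the argument of the potential by $g$, after which it cannot increase while the algorithm sleeps.

\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:energy} treats deadlines and Section~\ref{sec:flow} treats flow-time. These last two sections are independent of each other.

\section{Model and Notation}\label{sec:model}

The machine is either asleep or active, and it is initially asleep. Sleeping is free and each wake-up costs $A>0$. An active machine at speed $z\geq0$ uses power $P(z)=z^{\alpha}+g$. The two terms give the \emph{dynamic} and the \emph{static} energy. An active machine is \emph{working} if its speed is positive and \emph{idle} otherwise. The \emph{critical speed} $s^{c}$ minimizes $P(z)/z$, so
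\begin{equation}\label{eq:critical}
(\alpha-1)(s^{c})^{\alpha}=g \qquad\text{and}\qquad P(s^{c})=s^{c}P'(s^{c}).
\end{equation}
We write the proofs for $\alpha>1$ and $g>0$.\footnote{For $g=0$, read $s^{c}=0$ and $A/g=\infty$. Both algorithms then wake up at the first release and never sleep again. So Lemmas~\ref{lem:idle} and~\ref{lem:phases} are trivial, and the other proofs are unchanged (take $\theta>0$ in Lemma~\ref{lem:block}). The value $\alpha=1$ is degenerate. The flow-time bound is infinite; SOA is undefined if $g>0$, as no critical speed exists; and if $g=0$ every feasible schedule with one wake-up uses minimum energy.}

There are finitely many jobs, and they may be preempted. Job $j$ has a release time $r_{j}\geq0$ and a volume $p_{j}>0$, and all its parameters become known at $r_j$. It is \emph{pending} during $[r_{j},C_{j})$, where $C_{j}$ is its completion time.

In each problem we fix an arbitrary feasible schedule of finite cost, called the \emph{adversary}. Its speed is $x(t)$, and its dynamic, static and wake-up energies are $D^{*}$, $S^{*}$ and $U^{*}$. The online speed is $s(t)$, so $\int s=\int x=\sum_{j}p_{j}$. Integrals without limits run over all time, and $z^{+}=\max\{z,0\}$. By convexity of $z^{\alpha}$,
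\begin{equation}\label{eq:tangent}
\alpha u^{\alpha-1}v\leq(\alpha-1)u^{\alpha}+v^{\alpha}\qquad(u,v\geq0).
\end{equation}

\section{Energy Minimization with Deadlines}\label{sec:energy}

\paragraph{The problem.}
Each job $j$ must be processed within its window $[r_{j},d_{j}]$, where $d_j>r_j$. The cost is the total energy, including wake-ups.

\subsection{The Algorithm}

Let $V(t,d)$ be the remaining volume at time $t$ of the pending jobs with deadline at most $d$, and let
\[
\rho(t)=\max_{d>t}\frac{V(t,d)}{d-t}.
\]
SOA acts as follows.
\begin{description}
\item[Working.] Run the pending job of earliest deadline, with ties broken in a fixed order, at speed $\max\{\rho(t),s^{c}\}$. Become idle when no job is pending.
\item[Idle.] Start working as soon as $\rho(t)\geq s^{c}$. Otherwise, fall asleep when the idle time reaches $A/g$.
\item[Asleep.] Wake up and start working as soon as $\rho(t)\geq s^{c}$.
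\end{description}
The speed rule is that of \cite{HanEtAl}, with which \cite{Nguyen14} identifies its water-filling description. Idle time is counted since the last wake-up in \cite{Nguyen14}, and since the machine last worked in other accounts \cite{CKM,KS}. Our proof covers both conventions.

\subsection{Analysis}

Releases, completions and changes of state cut time into finitely many half-open intervals, called \emph{steps}. Consider a working step that starts at speed $z$. Running the job of earliest deadline at that speed keeps $z(d-t)-V(t,d)$ constant for every $d$ with $V(t,d)>0$. These differences are non-negative, and one of them is zero exactly when $\rho\geq s^{c}$. Outside working steps we have $\rho<s^{c}$. Hence no deadline is missed, and on each step either $\rho<s^{c}$ throughout, or $s=\rho\geq s^{c}$ is constant.

For $\theta\geq s^{c}$, a \emph{$\theta$-block} is a maximal interval on which $\rho\geq\theta$. It is a union of steps.

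\begin{lemma}\label{lem:block}
Let $[a,b)$ be a $\theta$-block. Then
\begin{enumerate}
\item[(i)] every job that SOA runs in $[a,b)$ has deadline at most $b$;
\item[(ii)] $\int_{a}^{b}(s-\theta)\,dt\leq\int_{a}^{b}x\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose not. Let $[u,v)$ be the last step of the block that runs a job with deadline after $b$, and let $d$ attain the maximum in $\rho(u)$. All jobs pending at $u$ have deadlines after $b$. So $d>b$, and none of these jobs runs in $[v,b)$. Therefore
\[
V(b,d)\geq V(u,d)-\rho(u)(v-u)=\rho(u)(d-v)\geq\theta(d-b).
\]
Thus $\rho(b)\geq\theta$, which contradicts the maximality of the block.

(ii) For $t$ just before $a$ we have $\rho(t)<\theta$, so $V(t,b)<\theta(b-t)$. Letting $t$ tend to $a$ and using (i), we see that at most $\theta(b-a)$ of the work in the block belongs to jobs released before $a$. By (i) again, the rest belongs to jobs whose windows lie in $[a,b]$. The adversary must process those jobs within $[a,b]$.
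\end{proof}

\begin{lemma}\label{lem:work}
The energy $E$ that SOA uses while working is at most $\alpha^{\alpha}D^{*}+S^{*}$.
\end{lemma}

\begin{proof}
Let $\sigma(t)=\max\{s(t),s^{c}\}$. For $\theta>s^{c}$, the $\theta$-blocks partition the set of times with $s\geq\theta$, which is also the set with $\sigma\geq\theta$. Summing Lemma~\ref{lem:block}(ii) over them gives
\begin{equation}\label{eq:level}
\int(s-\theta)^{+}\,dt\leq\int_{\{\sigma\geq\theta\}}x\,dt .
\end{equation}
By Taylor's formula and \eqref{eq:critical}, every $z\geq s^{c}$ satisfies
\[
P(z)=P'(s^{c})\,z+\int_{s^{c}}^{\infty}P''(\theta)(z-\theta)^{+}\,d\theta .
\]
The right-hand side vanishes at $z=0$. So if we put $z=s(t)$ in it and integrate over all time, we obtain $E$. By $\int s=\int x$ and \eqref{eq:level},
\[
E\leq\int x(t)\Bigl(P'(s^{c})+\int_{s^{c}}^{\sigma(t)}P''(\theta)\,d\theta\Bigr)dt=\int\alpha\sigma^{\alpha-1}x\,dt .
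\]
Multiply by $\alpha$, and apply \eqref{eq:tangent} with $u=\sigma$ and $v=\alpha x$ at the times when $x>0$:
\[
\alpha E\leq\alpha^{\alpha}D^{*}+\int_{\{x>0\}}(\alpha-1)\sigma^{\alpha}\,dt .
\]
When SOA works, the last integrand is at most $(\alpha-1)P(s)$. At other times it equals $g$ by \eqref{eq:critical}, and the adversary pays this static power because $x>0$. Hence $\alpha E\leq\alpha^{\alpha}D^{*}+(\alpha-1)E+S^{*}$, and $E$ is finite.
\end{proof}

\begin{lemma}\label{lem:idle}
The idle and wake-up energies of SOA total at most $2S^{*}+4U^{*}$.
\end{lemma}

\begin{proof}
Every active period of SOA contains idle time at least $A/g$, so its wake-up energy is at most its idle energy. It remains to bound the idle energy by $S^{*}+2U^{*}$.

Let $e_{1}<e_{2}<\cdots$ be the times at which SOA becomes idle, and let $e_{0}=0$. The working period that ends at $e_{k}$ begins with an $s^{c}$-block. By Lemma~\ref{lem:block}(i), its first job is due by $e_{k}$. That job was not released before $e_{k-1}$, since SOA had finished all such jobs by $e_{k-1}$. So the adversary is active somewhere in each interval $(e_{k-1},e_{k})$.

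It follows that the adversary's initial sleep meets no idle interval of SOA. Each of its other sleep intervals contains at most one $e_{k}$, and so meets at most two idle intervals. There are at most $U^{*}/A$ such sleep intervals, and an idle interval costs at most $A$. Thus idling costs at most $2U^{*}$ while the adversary sleeps. It costs at most $S^{*}$ while the adversary is active.
\end{proof}

\begin{theorem}\label{thm:soa}
For $\alpha>1$ and $g\geq0$, SOA uses energy at most $\alpha^{\alpha}D^{*}+3S^{*}+4U^{*}$. In particular, it is $\max\{4,\alpha^{\alpha}\}$-competitive.
\end{theorem}

\begin{proof}
Add Lemmas~\ref{lem:work} and~\ref{lem:idle}. The adversary pays $D^{*}+S^{*}+U^{*}$.
\end{proof}

\section{Minimizing Energy plus Weighted Flow-Time}\label{sec:flow}

\paragraph{The problem.}
Each job $j$ has a weight $w_{j}>0$ and no deadline. The cost is the total energy plus the weighted flow-time $\sum_{j}w_{j}(C_{j}-r_{j})$, which is the integral over time of the pending weight. Let $F^{*}$ be the adversary's weighted flow-time.

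\paragraph{Preliminaries.}
Let $h_{j}=p_{j}/w_{j}$. \emph{Highest density first} (HDF) runs the pending job of smallest $h_{j}$, with ties broken in a fixed order. A pending job with remaining volume $q$ has \emph{fractional weight} $q/h_{j}\leq w_j$. The \emph{fractional cost} of a schedule is its energy plus the integral over time of its total fractional weight.

Let $\omega^{*}(t)$ be the total fractional weight when HDF is run at the adversary's speed $x(t)$. For each $\delta>0$, HDF gives its whole speed to the jobs with $1/h_{j}\geq\delta$ whenever one is pending. So it never has more of their volume left than the adversary has. The total fractional weight is the integral of this remaining volume over $\delta$. Hence $\omega^{*}$ is at most the adversary's pending weight, and $\int\omega^{*}\leq F^{*}$.

\subsection{The Algorithm}

The algorithm simulates the following \emph{virtual schedule}. In this section $s(t)$ is the virtual speed and $\omega(t)$ is the virtual total fractional weight.
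\begin{description}
\item[Working.] Run HDF at speed $s(t)=\max\{\omega(t),g\}^{1/\alpha}$. Become idle when no job is pending.
\item[Idle.] Start working as soon as a job is released. Otherwise, fall asleep when the idle time since the last wake-up reaches $A/g$.
\item[Asleep.] Wake up and start working as soon as $\omega(t)>g$, or the integral of $\omega$ over the current sleep reaches $A$.
\end{description}
Let $\epsilon=(\ln\alpha)/(2\alpha)$. The real machine sleeps exactly when the virtual one does. When the virtual machine runs job $j$, the real one runs $j$ at speed $(1+\epsilon)s(t)$, unless it has already completed $j$. At its other active times it is idle.

\subsection{Analysis}

\begin{lemma}\label{lem:flowwork}
The fractional cost that the virtual schedule incurs while working is at most $2F^{*}+5D^{*}+3S^{*}$.
\end{lemma}

\begin{proof}
Let $y=(\omega-\omega^{*}-g)^{+}$. We first show that $\int y\leq D^{*}$. Let $\omega_{h}$ and $\omega^{*}_{h}$ be the parts of $\omega$ and $\omega^{*}$ due to jobs with $h_{j}\geq h$. Define
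\[
\Phi(t)=\int_{0}^{\infty}f\bigl(\omega_{h}(t)-\omega^{*}_{h}(t)\bigr)\,dh,
\qquad\text{where } f(0)=0,\quad f'(z)=\alpha\bigl((z-g)^{+}\bigr)^{1-1/\alpha}.
\]
The integral is a finite sum, and a release changes none of the differences $\omega_h-\omega_h^*$. So $\Phi$ is absolutely continuous. It is zero at the start and at the end.

While the virtual machine runs job $j$, its work changes $\omega_{h}$ only for $h\leq h_{j}$. For these $h$, HDF gives $\omega_{h}=\omega$. So $\omega_{h}$ falls at rate $s/h_{j}$, and $\omega_{h}-\omega_{h}^{*}\geq\omega-\omega^{*}$. As $f'$ is non-decreasing, this work contributes at most $-sf'(\omega-\omega^{*})$ to $\Phi'$. Likewise, while HDF at speed $x$ runs job $k$, the quantity $\omega_h^*=\omega^*$ falls at rate $x/h_k$ for $h\leq h_k$, and there $\omega_{h}-\omega_{h}^{*}\leq\omega-\omega^{*}$. This contributes at most $xf'(\omega-\omega^{*})$.

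If $y>0$ then $\omega>g$, so the virtual machine is working and $s\geq y^{1/\alpha}$. By \eqref{eq:tangent}, almost everywhere
\[
\Phi'\leq\alpha y^{1-1/\alpha}(x-s)\leq\alpha y^{1-1/\alpha}x-\alpha y\leq x^{\alpha}-y .
\]
Integration gives $\int y\leq D^{*}$.

Let $G$ be the static energy used while working. The working speed is at least $g^{1/\alpha}$, so
\[
G\leq\int g^{1-1/\alpha}s\,dt=\int g^{1-1/\alpha}x\,dt\leq\int_{\{x>0\}}\max\{g,x^{\alpha}\}\,dt\leq D^{*}+S^{*}.
\]
While working, the fractional cost grows at rate
\[
\omega+s^{\alpha}+g\leq2\max\{\omega,g\}+g\leq2\omega^{*}+2y+3g.
\]
Its total is therefore at most $2F^{*}+2D^{*}+3G$.
\end{proof}

\begin{lemma}\label{lem:phases}
The rest of the fractional cost of the virtual schedule is at most $3F^{*}+3S^{*}+6U^{*}$.
\end{lemma}

\begin{proof}
A \emph{phase} $[u,v)$ consists of a sleep $[u,\tau)$ of the virtual machine and the following active period $[\tau,v)$. In each phase, the wake-up costs $A$, idling costs $A$, and the jobs waiting during the sleep cost at most $A$. Nothing is paid after the last phase. So it suffices to show that the number $n$ of phases satisfies $nA\leq F^{*}+S^{*}+2U^{*}$.

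The adversary changes between asleep and active in at most $2U^{*}/A$ phases. Consider any other phase, and note that $v-\tau\geq A/g$. If the adversary is active throughout, it pays static energy at least $A$ in the phase. If it is asleep throughout, every job released in the phase waits until $v$. For $t\in[u,\tau]$, the jobs released in $[u,t]$ have total weight $\omega(t)$. So during the phase the adversary accrues weighted flow-time at least
\[
\int_{u}^{\tau}\omega\,dt+\omega(\tau)\frac{A}{g},
\]
which is at least $A$ by the wake-up rule.
\end{proof}

\begin{theorem}\label{thm:flow}
For $\alpha>1$ and $g\geq0$, the algorithm of this section has competitive ratio at most $6+12\alpha/\ln\alpha\leq15\alpha/\ln\alpha$ for energy plus weighted flow-time.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:flowwork} and~\ref{lem:phases}, the virtual fractional cost is at most $6(F^{*}+D^{*}+S^{*}+U^{*})$.

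While job $j$ is pending on the real machine, the virtual one has processed less than $p_{j}/(1+\epsilon)$ of it. Its virtual fractional weight then exceeds $w_{j}\epsilon/(1+\epsilon)$. So the real weighted flow-time is at most $(1+1/\epsilon)\int\omega$. The real energy is at most $(1+\epsilon)^{\alpha}$ times the virtual energy, and $(1+\epsilon)^{\alpha}\leq\sqrt{\alpha}\leq1/\epsilon$ because $\ln\alpha\leq2\sqrt{\alpha}$.

The ratio is thus at most $6(1+1/\epsilon)=6+12\alpha/\ln\alpha$. The second bound follows from $\alpha/\ln\alpha\geq2$.
\end{proof}

\subsection{Why the Algorithm Must Change}\label{sec:example}

The algorithm in \cite[Section~6.1]{Nguyen14} ignores $A$ when it decides to wake up. Take $\alpha=2$ and $g=A=1$, so that $s^{c}=1$. If it is asleep with pending weight at most $1$, it plans to run the pending jobs at speed $1$. It starts the plan at the moment that makes their weighted flow-time equal to the energy of running them. It falls asleep again after idle time $1$.

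Release $N$ jobs with $p_{j}=w_{j}=\eta<1$ at times $0,4,\ldots,4(N-1)$. Running one job takes energy $2\eta$, so it is completed at time $r_{j}+2$ and the machine falls asleep at time $r_{j}+3$. The algorithm therefore pays at least $2N$. A schedule that wakes up once at time $4N$, runs all jobs at speed $1$ and then sleeps pays at most
\[
1+2N\eta+N\eta(4N+N\eta),
\]
which tends to $1$ as $\eta\to0$. Since $N$ is arbitrary, the ratio is unbounded. This example concerns the arXiv text \cite{Nguyen14}; we make no claim about the algorithm in the conference version \cite{Nguyen16}.

\end{document}
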